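# POINTWISE CONDITIONS UNDER WHICH AN ISOLATED LOCAL MINIMIZER OF A CONSTRAINED NONCONVEX PROGRAM IS GLOBAL

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear program is considered on a polytope, with the linear functions defining the polytope counted among the constraint functions. It is shown that if no maximal minor of the constraint derivative matrix changes sign, then any two points are joined by a path along which every constraint function is monotone. The minors may vanish. For all upper and lower bounds, the feasible set is then empty or contractible, and an isolated local minimizer of any one of the functions is global. The converse holds if the square subsystems whose Jacobians are not identically zero have finitely many solutions.

When each minor, objective included, is identically zero or nowhere zero, one linear program gives the global optimality gap within an explicit factor. For a general objective and further inequality constraints, all sufficiently smooth, adding a pointwise second order condition makes every Kuhn–Tucker point the global minimizer. That condition is necessary if uniqueness is to hold for all bounds and survive small perturbations.

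## 1. Introduction

In [15] McCormick verified that a constrained program has an isolated local minimizer in a convex compact set. His hypotheses concerned the derivatives at individual points: full rank of the constraint derivatives, a positive definite reduced Hessian, and an inclusion for a set of Newton steps. To prove that the minimizer is global he needed hypotheses of another kind, on matrices averaged along every segment leaving the minimizer. He proposed to check his conditions with interval matrices, and identified their inversion as the main obstacle. Interval enclosures also underlie later exclusion tests [17]. Full rank at each point cannot replace the averages, because it allows the feasible set to have a second component.

This paper gives pointwise conditions which do replace them, for all right-hand sides at once. Let $C\subset\mathbb R^n$ be a polytope with nonempty interior. Let $h=(h_1,\dots,h_N)^T$ be continuously differentiable in an open set containing $C$. The first $s$ components are nonzero linear functions, and $C$ is defined by bounds on them. Put

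$$R(l,u)=\{x\in C \mid l\le h(x)\le u\}. \tag{1}$$

Bounds may be infinite or may coincide. Those on the first $s$ functions are always taken at least as tight as the ones defining $C$. As in [8], a local minimizer is *isolated* if all other nearby feasible points have larger objective values.

The basic hypothesis is the following.

**Sign condition.** No $n$ by $n$ minor of $h'(x)$ takes both positive and negative values on $C$.

When $C$ is a rectangle and $h(x)=(x,\tilde h(x))$, this says that no minor of $\tilde h'$, of any order, changes sign.

Section 2 constructs monotone paths from the sign condition. Section 3 deduces global optimality when the objective is one of the $h_k$, proves a converse under a finiteness assumption, and bounds the optimal value under stronger assumptions on the minors. Section 4 treats a general objective and further inequalities, which are subject to a second order condition instead of the sign condition. Section 5 shows that if this second order condition fails, an arbitrarily small perturbation produces two isolated local minimizers for some choice of bounds.

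The closest earlier results are the univalence theorems for square systems of Gale and Nikaidô [9] and Mas-Colell [14]. The latter is used below, together with the Cauchy–Binet formula, in a way familiar from reaction network theory [2]. In Chebyshev approximation, Wulbert [19] and Braess [6] derived global uniqueness from a Haar condition on tangent spaces, which corresponds to all maximal minors being nonzero. Here minors may vanish, and the feasible sets may be singular.

Sets with monotone paths or connected coordinate sections are studied in [3, 4, 7]. The new point is that these properties follow from the weak signs of the minors. Invexity [13] characterizes the programs whose Kuhn–Tucker points are global, but through an unknown function of two points. The checkable criterion of [5] is proved sufficient in two dimensions.

## 2. Monotone Paths—Preliminary Lemmas

A vector $v$ *conforms* to $w$ if, for each $k$, either $v_k=0$ or $v_kw_k>0$. For an index set $I$, $h_I$ denotes the corresponding components of $h$.

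Suppose $S$ indexes $n-e$ independent linear components of $h$, and the columns of $Z$ are a basis of their common null space. Completing $Z$ to a basis of $\mathbb R^n$ shows that, for any $e$ indices $I$,

$$\det\begin{pmatrix}h_I'(z)\\ h_S'\end{pmatrix}=\kappa\,\det[h_I'(z)Z], \tag{2}$$

where $\kappa\ne0$ does not depend on $z$.

The following theorem of Mas-Colell [14] is needed. *Let $P$ be a polytope with nonempty interior in a Euclidean space $T$, and let $F:P\to T$ be continuously differentiable. Suppose $\det[Z^TF'(z)Z]>0$ whenever $z$ lies in a face of positive dimension ($P$ included) and $Z$ is an orthonormal basis of the subspace parallel to that face. Then $F$ is one to one.*

**Lemma 1.** Suppose the sign condition holds, and let $x\ne y$ be points of $C$. Then there is a $d\neq0$ such that $h'(x)d$ conforms to $h(y)-h(x)$.

**Proof:** Put $w=h(y)-h(x)$. After changing the signs of some $h_k$, assume $w\ge0$. Define

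$$P=\{z\mid h_k(x)\le h_k(z)\le h_k(y),\ k\le s\}\subset C,\qquad E=\{k\le s\mid w_k>0\}.$$

Let $T$ be the common null space of the $h_k$ with $k\le s$, $k\notin E$. The midpoint of $x$ and $y$ is interior to $P$ relative to $x+T$. Since $C$ is bounded, the $h_k$ with $k\in E$ have no common nonzero null vector in $T$. Hence

$$\Sigma=\Big\{d\in T \;\Big|\; h_k(d)\ge0\ (k\in E),\ \sum_{k\in E}h_k(d)=1\Big\}$$

is compact. It contains a multiple of $y-x$.

For $k>s$ put

$$r_k(d)=\begin{cases}-h_k'(x)d,& w_k=0,\\ \max\{0,-h_k'(x)d\},& w_k>0.\end{cases}$$

Let $d$ minimize $\sum_{k>s}r_k(d)^2$ on $\Sigma$, with value $\gamma$. If $\gamma=0$, then $d$ is the required vector. Assume $\gamma>0$, write $r_k=r_k(d)$, and set $c=-\sum_{k>s}r_kh_k'(x)$.

Then $cd=\gamma$, and optimality gives $cd'\ge\gamma$ for all $d'\in\Sigma$. By Farkas' lemma there are numbers $r_k\ge\gamma$, $k\in E$, such that $c=\sum_{k\in E}r_kh_k'$ on $T$. Set the remaining $r_k$ equal to zero. Then

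$$r^Th'(x)=0\quad\text{on }T. \tag{3}$$

Let $\bar x=x+\eta d$ with $\eta>0$ small, so that $\bar x\in P$ and $\bar x\ne y$. Put $\bar w=h(y)-h(\bar x)$. If $w_k>0$, then $\bar w_k>0$ and $r_k\ge0$. If $w_k=0$, then $\bar w_k=\eta r_k+o(\eta)$. Thus every nonzero $r_k$ has the sign of $\bar w_k$. It follows that $r=D\bar w$ for a nonnegative diagonal matrix $D$ with $D_k>0$ for $k\in E$.

Let $\Pi$ be the orthogonal projection onto $T$, and define on $P$

$$F(z)=\Pi\,h'(x)^TD\,h(z).$$

By (3), $F(y)=F(\bar x)$. On the other hand, let $Z$ be an orthonormal basis of the subspace parallel to a face of $P$ of dimension $e\ge1$. The Cauchy–Binet formula gives

$$\det[Z^TF'(z)Z]=\sum_{|I|=e}\Big(\prod_{k\in I}D_k\Big)\det[h_I'(x)Z]\,\det[h_I'(z)Z].$$

Every term is nonnegative, by (2) and the sign condition. The constant matrix $h_E'Z$ has rank $e$, so some term with $I\subset E$ is positive. Mas-Colell's theorem shows that $F$ is one to one, a contradiction. ∎

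**Lemma 2.** Suppose the sign condition holds. Then any $x,y\in C$ are joined by a Lipschitz path in $C$ along which every $h_k$ is monotone (in the weak sense).

**Proof:** Use the norm $\|d\|=\sum_{k\le s}|h_k(d)|$. Let $J_k$ be the closed interval with ends $h_k(x)$ and $h_k(y)$, and let $P=\{z\mid h_k(z)\in J_k,\ k\le s\}$. Fix $\epsilon>0$. The points $z\in P$ satisfying

$$\|z-x\|\le\tfrac12\|y-x\|,\qquad \operatorname{dist}(h_k(z),J_k)\le\epsilon\|z-x\|\quad\text{for all }k \tag{4}$$

form a compact set containing $x$. Choose one for which $\|z-x\|$ is largest.

Suppose $\|z-x\|<\frac12\|y-x\|$. Apply Lemma 1 to $z$ and $y$, and scale so that $\|d\|=1$. For small $t>0$, the number $h_k(z)+t\,h_k'(z)d$ lies between $h_k(z)$ and $h_k(y)$. For the linear components this gives $z+td\in P$ and $\|z+td-x\|=\|z-x\|+t$. Since $h_k(y)\in J_k$, each distance in (4) grows by at most $o(t)$. So $z+td$ satisfies (4), contradicting the choice of $z$.

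Letting $\epsilon\to0$ produces a point $z$ with $h_k(z)\in J_k$ for all $k$ and $\|z-x\|=\|y-z\|=\frac12\|y-x\|$. Repeated bisection defines $z(t)$ for dyadic $t\in[0,1]$, with every $h_k(z(t))$ monotone and $\|z(t)-z(t')\|=|t-t'|\,\|y-x\|$. Extend by continuity. ∎

The next lemma is essentially due to Brown [7]. A proof is included for completeness. Rectangles are closed, have sides parallel to the axes, and may be flat.

**Lemma 3.** Suppose $X\subset\mathbb R^N$ is compact and $X\cap Q$ is empty or connected for every rectangle $Q$. Then every nonempty $X\cap Q$ is contractible.

**Proof:** It is enough to show that a continuous map $\phi:A\to X\cap Q$, where $A$ is a closed subset of a compact metric space $W$, extends continuously to $W$. Use induction on the dimension of $Q$. The case of a point is trivial.

Bisect the longest side of $Q$ by a hyperplane $z_k=c$, giving halves $Q_1,Q_2$ with common face $Q_0$. If $X\cap Q_0$ is empty, then $X\cap Q$ lies in one half, and $W$ is assigned to that half. Otherwise extend the component $\phi_k$ to a continuous real function $\tau$ on $W$. Assign $\{\tau\le c\}$ and $\{\tau\ge c\}$ to the corresponding halves, and use the induction hypothesis to extend $\phi$ over $\{\tau=c\}$ with values in $X\cap Q_0$.

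Repeat this within each piece. At every stage $W$ is covered by finitely many closed pieces, each assigned a rectangle which meets $X$. The map $\phi$ is defined wherever two pieces overlap, and where defined it maps each piece into its rectangle.

A point at which $\phi$ never becomes defined determines a nested sequence of rectangles shrinking to a point of $X$. Take that point as its value. The resulting map sends every piece into its rectangle. It is continuous, because the pieces containing a given point cover a neighborhood of it and the diameters of the rectangles tend to zero. ∎

## 3. The Problem with Equality and Two-Sided Constraints

The problem of this section is

$$\text{minimize } f(x)\quad\text{subject to } x\in R(l,u). \tag{5}$$

**Theorem 1.** Each of the following statements implies the next.

(i) The sign condition holds.

(ii) Any two points of $C$ are joined by a path in $C$ along which every $h_k$ is monotone.

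(iii) Every nonempty set $R(l,u)$ is contractible.

(iv) For all $l,u$ and each objective $f=\pm h_k$, an isolated local minimizer of (5) is its unique global minimizer.

Suppose further that, for every set $B$ of $n$ indices with $\det h_B'\not\equiv0$, each system $h_B(x)=b$ has finitely many solutions in $C$. Then the four statements are equivalent.

**Proof:** Lemma 2 shows that (i) implies (ii). A monotone path between two points of $R(l,u)$ stays in $R(l,u)$. Also $h$ is a homeomorphism of $C$ onto $h(C)$, since its linear components separate points. Lemma 3 with $X=h(C)$ therefore gives (iii).

An isolated local minimizer $x^*$ of $f=\pm h_k$ is an isolated point of $\{x\in R(l,u)\mid f(x)\le f(x^*)\}$. This set is again of the form (1). Under (iii) it is connected, so it consists of $x^*$ alone. This is (iv).

Now assume (iv) and the finiteness hypothesis, and let $\det h_B'\not\equiv0$. The solutions of $h_B(x)=b$ form a finite set of the form (1), and each is an isolated local minimizer. By (iv) there is at most one, so $h_B$ is one to one. A continuous one to one map of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ has constant local degree. That degree is the sign of the Jacobian wherever the Jacobian is nonzero. Hence $\det h_B'$ does not change sign in the interior of $C$, nor by continuity in $C$. ∎

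The converse needs some such hypothesis. Take $h=(x,\ y,\ x(2+y))$ on $[-1,1]^2$. The sign condition holds on each of the halves $x\le0$ and $x\ge0$. Points in different halves are joined monotonically by moving horizontally to the axis $x=0$, along it, and horizontally again. Thus (ii) holds, although $\partial h_3/\partial y=x$ changes sign.

The paths also give an exact formula for differences of objective values. It uses multiplier estimates at single points, where [15] uses the inverse of an averaged matrix.

**Theorem 2.** Suppose the sign condition holds, and let $B$ be a set of $n$ indices such that $h_B'$ is nonsingular throughout $C$. Let $f$ be any continuously differentiable function, and put $\alpha(z)=f'(z)h_B'(z)^{-1}$. Then for any $x,y\in C$ there are points $z_k\in C$ such that

$$f(y)-f(x)=\sum_{k\in B}\alpha_k(z_k)\,[h_k(y)-h_k(x)]. \tag{6}$$

**Proof:** Along the path of Lemma 2,

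$$f(y)-f(x)=\sum_{k\in B}\int_0^1\alpha_k(z(t))\,\frac{d}{dt}h_k(z(t))\,dt .$$

The second factor of each integrand has one sign, so the mean value theorem for integrals applies. ∎

**Corollary 1.** Under the hypotheses of Theorem 2, suppose $x^*$ is feasible, $h_B(x^*)=l_B$, and $\alpha(z)\ge0$ on $C$. Then $x^*$ is a global minimizer of (5).

**Proof:** With $x=x^*$ and $y$ feasible, every term of (6) is nonnegative. ∎

Say that $h$ has *constant pattern* if each $n$ by $n$ minor of $h'$ is either identically zero or nowhere zero on $C$. This implies the sign condition. For each $B$ with nonzero minor, consider the simplex tableau $h'(z)h_B'(z)^{-1}$. Its entries are ratios of minors up to sign, so each is identically zero or of one strict sign. Let $\rho$ be the largest factor by which a nonzero entry of any such tableau varies over $C$.

**Theorem 3.** Suppose $f=h_N$ with $N>s$, no bounds are placed on $h_N$, and $h$ has constant pattern. Let $f^*$ be the global minimum value of (5). For a feasible $x_0$ define

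$$\Delta=\max\{-f'(x_0)d \mid l\le h(x_0)+h'(x_0)d\le u\}. \tag{7}$$

Then

$$\Delta/\rho\ \le\ f(x_0)-f^*\ \le\ \rho\,\Delta . \tag{8}$$

Kuhn–Tucker points, local minimizers and global minimizers coincide. Moreover, solving (7) and integrating one differential equation gives a feasible $x_1$ with

$$f(x_1)-f^*\le(1-\rho^{-2})\,[f(x_0)-f^*]. \tag{9}$$

**Proof:** The linear program (7) is feasible and bounded. Take optimal multipliers supported on independent rows, and complete these rows to a basis $B$ with $N\notin B$. The multipliers are then $\alpha_k=\alpha_k(x_0)$ in the notation of Theorem 2, and duality gives

$$\Delta=\sum_{\alpha_k>0}\alpha_k[h_k(x_0)-l_k]+\sum_{\alpha_k<0}|\alpha_k|\,[u_k-h_k(x_0)].$$

The $\alpha_k(z)$ are tableau entries, so $\alpha_k(z)=\theta\alpha_k$ with $0<\theta\le\rho$. Applying (6) to $x_0$ and a global minimizer proves the right-hand inequality in (8).

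For the other inequality let $d$ solve (7), and put $w=h'(x_0)d$. Every vector in a subspace is a finite sum of vectors of that subspace which conform to it and have minimal nonempty support [16]. Decompose $w$ in this way within the range of $h'(x_0)$, and let $v$ be one term.

The rows of $h'(x_0)$ at which $v$ vanishes have rank $n-1$. Choose $n-1$ independent ones, and adjoin an index $i$ with $v_i\ne0$, taking $i=N$ if $v_N\ne0$. This gives a basis $B_v$, and $v$ is $v_i$ times the column indexed by $i$ of its tableau at $x_0$.

Let $V(z)$ be the sum, over the terms $v$, of $v_i\,h_{B_v}'(z)^{-1}e_i$, where $e_i$ is the unit vector for the index $i$. Since the terms conform to $w$, for all $z\in C$

$$f'(z)V(z)=-\Delta,\qquad h_k'(z)V(z)=\theta_k(z)w_k,\quad 0\le\theta_k(z)\le\rho. \tag{10}$$

Extend $V$ to $\mathbb R^n$ by evaluating it at the nearest point of $C$. Peano's theorem gives a solution of $\dot z=V(z)$, $z(0)=x_0$. For $t\le1/\rho$ and $k\le s$, (10) places $h_k(z(t))$ between $h_k(x_0)$ and $h_k(x_0)+w_k$. Hence $z(t)\in C$, and the same argument then applies to every $k$.

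Thus $z(t)$ is feasible and $f(z(t))=f(x_0)-t\Delta$. Taking $x_1=z(1/\rho)$ completes (8) and gives (9).

The curve also shows that $\Delta=0$ at a local minimizer. The equation $\Delta=0$ is equivalent to the Kuhn–Tucker conditions, and by (8) to global optimality. ∎

Neither factor in (8) can be improved, as is seen from functions on $[0,1]$ with $1\le f'\le\rho$ and $x_0=1$.

## 4. The Problem with Further Inequality Constraints

Consider now

$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\le b_j\ \ (j=1,\dots,m),\quad x\in R(l,u), \tag{11}$$

where $m=0$ is allowed. Write $g_0=f$. In this section and the next, the $g_j$ are twice continuously differentiable and $h$ is $\max(2,n)$ times continuously differentiable. No sign condition is placed on the $g_j$. Define

$$L=\sum_{j=0}^m\lambda_jg_j-\sum_{k=1}^N\alpha_kh_k .$$

**Second order condition.** Suppose $x\in C$, $\lambda\ge0$, $\lambda\neq0$, $\nabla L(x)=0$, and the rows $h_k'(x)$ with $\alpha_k\ne0$ are independent. Then $d^T\nabla^2L(x)d>0$ for every $d\ne0$ such that

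$$g_j'(x)d=0\ \ (\lambda_j>0),\qquad h_k'(x)d=0\ \ (\alpha_k\ne0). \tag{12}$$

This is the reduced Hessian condition of [8], in the form used for Pareto optima [18]. It is imposed only where $L$ is stationary. The usual sufficiency argument is recorded first.

**Lemma 4.** Suppose $\lambda\ge0$ and $\nabla L(x)=0$. Let $z_\nu\to x$ with $z_\nu\ne x$ and $(z_\nu-x)/|z_\nu-x|\to d$. Assume that, for all $j$ and $k$,

$$\lambda_j[g_j(z_\nu)-g_j(x)]\le0,\qquad \alpha_k[h_k(z_\nu)-h_k(x)]\ge0 .$$

Then $d$ satisfies (12) and $d^T\nabla^2L(x)d\le0$.

**Proof:** The numbers $\lambda_jg_j'(x)d$ and $-\alpha_kh_k'(x)d$ are nonpositive and sum to zero, which gives (12). Since $L(z_\nu)\le L(x)$, Taylor's formula gives the inequality. ∎

By Carathéodory's theorem, multipliers $\alpha$ can be replaced by ones which conform to $\alpha$, give the same $\alpha^Th'(x)$, and are supported on independent rows. This is done below whenever the second order condition is applied.

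**Theorem 4.** Suppose the sign condition and the second order condition hold. Then for all $l,u,b_0,\dots,b_m$ the set

$$\{x\in R(l,u)\mid g_j(x)\le b_j,\ j=0,\dots,m\} \tag{13}$$

is empty or connected. Every isolated local minimizer of (11), and every Kuhn–Tucker point of (11), is its unique global minimizer.

**Proof:** Assume the bounds are finite and (13) is nonempty. Relax the bounds on the first $s$ functions by $\epsilon$ and intersect with $C$. This gives a polytope $Q$ with nonempty interior, defined by bounds on the same functions.

Relax the bounds on the other $h_k$ by amounts between $\epsilon/2$ and $\epsilon$. By Sard's theorem these amounts can be chosen so that, in the relative interior of each face of $Q$, the derivatives of the active $h_k$, $k>s$, are independent on the subspace parallel to the face. Call the relaxed set $R$.

At each point of $R$ there is a direction which makes all active bounds slack to first order. To obtain it, take a direction into the interior of $Q$ and add a suitable vector parallel to the face. For $\epsilon=2^{-\nu}$ the sets $R$ decrease to $R(l,u)$. A decreasing intersection of compact connected sets is connected, so it suffices to treat (13) with $R$ in place of $R(l,u)$.

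The next step is a deformation of the kind used in [11]. Define

$$R_t=\{z\in R\mid g_j(z)\le b_j+t,\ j=0,\dots,m\}.$$

For large $t$ this is $R$, which is connected by Theorem 1. Suppose $x$ and $y$ lie in different components of $R_0$. Let $t$ be the infimum of the levels at which they lie in one component. The intersection of those components is a compact connected set $K\subset R_t$ containing both points. In particular $t>0$.

At each $z\in K$, some direction makes all the active inequalities defining $R_t$ slack to first order. Otherwise Gordan's theorem gives multipliers of the proper signs, supported on the active inequalities, with $\nabla L(z)=0$. The construction of $R$ forces $\lambda\ne0$. Lemma 4 and the second order condition then make $z$ an isolated point of $R_t$. This is impossible, since $K$ is connected and has more than one point.

Such a direction also serves at nearby points, and the suitable directions at a point form a convex set. A partition of unity therefore gives a continuous field $v$ of them on $K$. By compactness there is a $\tau_0>0$ such that $z+\tau v(z)$ satisfies all the inequalities strictly for $z\in K$ and $0<\tau\le\tau_0$.

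Join $x$ and $y$ by segments to their images in $\{z+\tau_0v(z)\mid z\in K\}$. The union is compact and connected, and lies in $R_{t'}$ for some $t'<t$. This contradiction proves that (13) is connected.

An isolated local minimizer $x^*$ is an isolated point of (13) with $b_0=f(x^*)$, and hence its only point. A Kuhn–Tucker point is an isolated local minimizer, by Lemma 4 and the second order condition. ∎

## 5. Necessity of the Second Order Condition

**Theorem 5.** Suppose the second order condition fails. Then polynomials of degree at most two, with arbitrarily small coefficients, can be added to $g_0,\dots,g_m$ so that (11) has two isolated local minimizers for some choice of bounds.

**Proof:** Let the condition fail at $(x,\lambda,\alpha,d)$, and let $K$ be the support of $\alpha$. Take an interior point $\bar x$ of $C$ near $x$. Since $h_K'(x)$ has full row rank, $h_K'(\bar x)=h_K'(x)M$ for a matrix $M$ near the identity.

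Add small linear functions so that the new $g_j'(\bar x)$ is the old $g_j'(x)M$. Stationarity and (12) then hold at $\bar x$ with the vector $M^{-1}d$. Subtract a small multiple of $|z-\bar x|^2$ from each $g_j(z)$. After renaming, $x$ is interior and $d^T\nabla^2L(x)d<0$.

Consider the pairs $(\lambda',\alpha')$ giving stationarity at $x$, with $\lambda'\ge0$ supported within the support of $\lambda$ and $\alpha'$ supported in $K$. They form a pointed polyhedral cone, on which $d^T\nabla^2L(x)d$ is linear. Replace $(\lambda,\alpha)$ by a point of an extreme ray where this quantity is negative, leaving $K$ unchanged.

Let $J$ be the new support of $\lambda$. Up to scale, stationarity is now the only dependence among the rows of $g_J'(x)$ and $h_K'(x)$. Choose $i\in J$, with $i=0$ if $0\in J$. The rows other than $g_i'(x)$ are independent, and their common null space $V$ contains $d$.

Adjoin to $K$, one at a time, linear components of $h$ which do not vanish on the current $V$. This preserves independence and produces a chain of subspaces ending in $\{0\}$. Subtract a further small multiple of $|z-x|^2$ from $g_i$, so that $\nabla^2L(x)$ is nonsingular on each of them. Along the chain, the number of negative eigenvalues starts at one or more, ends at zero, and falls by at most one at each step. Stop where it equals one, and let $w\in V$ be the corresponding eigenvector of the restricted Hessian.

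Define

$$Y=\{z\mid h_K(z)=h_K(x),\ g_J(z)\le g_J(x)\}.$$

The Hessian is positive definite on $V\cap w^\perp$. By Lemma 4, $x$ is the only nearby point of $Y$ on the hyperplane $w^T(z-x)=0$. Confine $Y$ to such a neighborhood by narrow bounds, slack at $x$, on the remaining linear components.

There is a curve through $x$, tangent to $w$, on which $h_K$ and the $g_j$ with $j\in J\setminus\{i\}$ are constant. Along it $\lambda_i[g_i(z)-g_i(x)]=L(z)-L(x)$, which is negative on both sides of $x$. Hence for small $\eta>0$ the hyperplane separates

$$Y_\eta=\{z\in Y\mid g_i(z)\le g_i(x)-\eta\}$$

into two compact pieces. Each contains a point where the last inequality is strict.

Impose the constraints defining $Y_\eta$, omitting the bound on $g_0$ if $i=0$, and leave all other constraints slack. For almost every $c$, the function $f(z)+c^Tz$ has a unique minimizer on each piece, because its minimum value is concave in $c$ and so differentiable almost everywhere. If $i=0$ and $c$ is small, the omitted bound is slack at both minimizers. In either case they are two isolated local minimizers of the perturbed problem. ∎

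**Corollary 2.** Suppose $h$ has constant pattern, as it does when $h$ is linear. Then the following are equivalent.

(i) The second order condition holds.

(ii) For all functions sufficiently close to $g_0,\dots,g_m$ in the $C^2$ norm, and for all bounds, every isolated local minimizer of (11) is its unique global minimizer.

**Proof:** Theorem 5 shows that (ii) implies (i). By Theorem 4 it remains to show that (i) survives small perturbations.

Suppose it fails for a sequence of functions converging to the $g_j$, at points $(x_\nu,\lambda_\nu,\alpha_\nu,d_\nu)$ with $|\lambda_\nu|=|d_\nu|=1$. Pass to a subsequence on which the support of $\alpha_\nu$ is fixed. Because $h$ has constant pattern, the corresponding rows are independent throughout $C$, so the $\alpha_\nu$ are bounded. Supports can only shrink in the limit. Any limit point therefore violates (i). ∎

## 6. Discussion and Examples

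The test in [15] concerns one right-hand side, and can succeed where the present conditions fail. The present conditions cover all bounds together, and so apply to every subproblem which branching on the $h_k$ creates inside $C$.

They require no interval inverse. On a rectangle with $p$ nonlinear components of $h$, the sign condition asks for the signs of $\binom{n+p}{p}$ scalar functions. This number is polynomial in $n$ for fixed $p$, but exponential in general. No claim is made that the conditions can always be checked quickly.

The first example is that of [15]:

$$f=-x+y,\qquad h=(x,\ y,\ 1-x^2-y^2),\qquad C=[.2,\,2]\times[-2,\,-.2].$$

Up to sign the minors are $1$, $2x$ and $2y$, and none vanishes. Take $\lambda_0=1$. If two of the $\alpha_k$ are nonzero, (12) forces $d=0$. Otherwise stationarity requires that the nonzero multiplier be $\alpha_3=1/(2x)$, and then $\nabla^2L=2\alpha_3I$ is positive definite. By Theorem 4, a Kuhn–Tucker point is the global minimizer when $(x,y)$ is confined to any disc, circle or annulus about the origin, within any subrectangle of $C$.

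The second example shows that averaging can lose what the signs retain. Let

$$h=(x,\ y,\ xy,\ x^3y^4),\qquad C=[.1,\,2]^2,$$

with the constraints $h_3\ge1$ and $h_4\ge1$. No minor vanishes; that of $h_3$ and $h_4$ is $x^3y^4$. Corollary 1 certifies $(1,1)$ as a global minimizer for every objective whose two multiplier estimates are nonnegative on $C$.

The average of the derivative of $(h_3,h_4)$ along the segment from $(1,1)$ to $(1,t)$, however, has determinant

$$\frac{1+t}{2}\cdot\frac{1-t^4}{1-t}-\frac35\cdot\frac{1-t^5}{1-t}.$$

This tends to $1$ as $t\to1$ and is negative at $t=.1$, so it vanishes in between. The rank hypothesis of Theorem 3 of [15] fails, and every interval matrix enclosing this derivative over $C$ contains a singular matrix.

The last example shows the use of allowing minors to vanish. Let $C=\{0\le x_1\le\dots\le x_n\le1\}$. Let $h$ consist of the positions $x_i$, the gaps $x_{i+1}-x_i$, and any finite set of moments $\sum_ic_ix_i^j$ with fixed weights $c_i>0$.

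The null space of any set of the positions and gaps is spanned by the indicator vectors of disjoint blocks of consecutive indices. By (2) and multilinearity, each maximal minor is therefore a constant times a positive combination of generalized Vandermonde determinants. These are nonnegative, because the nodes are nonnegative and ordered. They vanish when nodes coincide.

Theorem 1 now shows that arbitrary bounds on positions, gaps and moments define a set which is empty or contractible. An isolated local extremum of any moment on that set is global. The case in which the first several moments are fixed is the contractibility theorem for Vandermonde varieties of Arnold, Givental and Kostov [1, 10, 12].
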